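# Unregistered Spectral Image Fusion under Rotation: Capacity and Degrees of Freedom of the Low-Rank Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much angular mismatch the low-rank abundance model tolerates when an unregistered hyperspectral image (HSI) is fused with a multispectral image (MSI). The recoverability theory of Song, Shrestha and Fu requires every abundance map to have low rank on both pixel grids. When the two images view one scene, these conditions constrain each other.

We count the scenes that meet both conditions approximately and that an $n\times n$ HSI can distinguish. For a fixed linear, shift-invariant sensor, fixed ranks $L_H\le L_M$ and a fixed small tolerance, the logarithm of this count has order $\min\{n,1/|\theta|\}$, up to a factor $\log^2 n$. Here $\theta$ is the angle between the grids, modulo $90^\circ$. The upper bound holds at every angle and is polynomial in the ranks.

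For exact ranks, a rational slope $\tan\theta=p/q$ and a blur that is separable on the MSI grid, the HSI abundance has at most $4(p^2+q^2)L_HL_M$ degrees of freedom on its inscribed disc, whatever the image size. For point sampling and large $n$, this is tight within a factor of four. These results limit guarantees based on low rank on both grids. They do not rule out fusion under other models.

**Index Terms:** Unregistered image fusion, block-term decomposition, angular mismatch, metric entropy, recoverability.

## I. Introduction

Hyperspectral sensors resolve many wavelengths on a coarse spatial grid, and multispectral sensors resolve few wavelengths on a fine one. *Hyperspectral-multispectral fusion* (HMF) combines the two. For co-registered images, coupled tensor models provide recovery guarantees [2], [3]. The model in [3] treats each material's abundance map as a low-rank matrix, which makes the uniqueness theory of the LL1 block-term decomposition available [4], [5].

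Song, Shrestha and Fu [1] extended this approach to *unregistered* images, whose grids may differ by a shift and a rotation. Their first theorem recovers the abundances when these have low rank on both grids and have generic factors. Their two theorems on HSI super-resolution take that conclusion as a hypothesis.

**Challenges.** The analysis in [1] treats the two abundance matrices of a material as separate parameters. On the overlap, however, they describe the same ground, and rotation does not preserve rank. This raises two questions.

(i) *Scope.* How many scenes have low rank on both grids, and how does this number depend on the angle?

(ii) *Room for improvement.* Can a guarantee cover many more scenes if it allows approximation errors, or replaces generic factors by another prior?

**Contributions.** We answer these questions with bounds that require no genericity.

- *A Capacity Law for Angular Mismatch.* Consider the linear sensor model of Sec. II, with a fixed small tolerance. We call the logarithm of the number of distinguishable, approximately low-rank scenes the *capacity*. For HSI rank $L_H$ and MSI rank $L_M$, it is $O((L_HL_M)^2\log^2 n/|\theta|)$. For large $n$ and $L_H\le\min\{L_M,n\}$, a construction attains order $L_H\min\{n,L_M/|\theta|\}$. At fixed ranks, the model therefore keeps a constant fraction of its aligned capacity only if $|\theta|=O(\log^2 n/n)$.

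- *A Tight Count for Exact Ranks.* For slope $p/q$ and a blur separable on the MSI grid, the HSI abundance has at most $4(p^2+q^2)L_HL_M$ degrees of freedom on its inscribed disc. For large $n$, a point-sampled example attains a quarter of this number. Consequently, in this setting the genericity hypothesis of [1, Theorem 1] fails once $n$ is large relative to $(p^2+q^2)L_M$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\jmath=\sqrt{-1}$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and spectral norms, and $\preceq$ is the semidefinite order. For functions, $\|\cdot\|_2$ is the $L^2$ norm and $\widehat f(\omega)=\int f(u)e^{-2\pi\jmath\omega u}du$. A bivariate function has *rank* at most $L$ if it equals $\sum_{l=1}^L a_l(x)b_l(y)$. Logarithms are natural, and $1/|\theta|=\infty$ at $\theta=0$.

## II. Background and Problem Statement

### A. The Low-Rank Model in Unregistered HMF

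The linear mixture model writes the two images as
$$
\underline{\mathbf Y}^{(H)}=\sum_{r=1}^R\mathbf S_r^{(H)}\circ\mathbf c_r,\qquad 
\underline{\mathbf Y}^{(M)}=\sum_{r=1}^R\mathbf S_r^{(M)}\circ(\mathbf P^{(M)}\mathbf c_r).
$$
Here the $\mathbf c_r$ are the endmembers and $\mathbf P^{(M)}$ is the spectral response. The criterion in [1] fits both images subject to
$$
\operatorname{rank}\mathbf S_r^{(H)}\le L_H,\qquad \operatorname{rank}\mathbf S_r^{(M)}\le L_M. \tag{1}
$$
Theorem 1 of [1] assumes that the true abundances satisfy (1) and that their factors have an absolutely continuous distribution. Sharper uniqueness results, such as those in [5], relax the size conditions of LL1 decompositions. They still require (1).

### B. Related Results on Rank under Rotation

Rotation can raise the rank of an image, and TILT [6] uses this fact to rectify textures. Our question concerns the exceptional images whose rank stays low.

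For probability densities, the case of rank one in both frames goes back to Kac's characterization of the Gaussian [7]. At $45^\circ$, rank one in one frame and finite rank in the other gives the equation $f(x+y)g(x-y)=\sum_l a_l(x)b_l(y)$. It was studied by Rochberg and Rubel [8] and Bonk [9], and for sequences by Illarionov [10]. We allow both ranks to be arbitrary, and we count solutions instead of classifying them.

Correlations between products in two frames are four-term averages of the kind controlled by the Gowers $U^3$ norm [11]. Over finite fields, inverse theorems for Gowers norms yield small nets [12]. Our proof uses no inverse theorem, and it tracks the ranks and the angle explicitly.

### C. Problem Statement of This Work

We consider one material and an $n\times n$ window of HSI pixels inside the overlap. Condition (1) passes to every such window.

Lengths are measured in HSI pixels. Pixel $(i,j)\in[n]^2$ has HSI coordinates $(u,v)=(i,j)$. The MSI coordinates are
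$$
x=\alpha u-\beta v,\qquad y=\beta u+\alpha v,\qquad \alpha=\cos\theta,\quad\beta=\sin\theta .
$$
Shifts and quarter turns of the MSI axes preserve rank. We may therefore use a common origin and assume $|\theta|\le\pi/4$.

**Assumption 1 (Common Scene).** The abundance is a measurable function $F(x,y)\in[0,1]$, called the *scene*. It is cropped to the square $\Omega$ of side $2n$ that is parallel to the MSI axes and concentric with the window $0\le u,v\le n$. Outside $\Omega$ it is set to zero.

We write $F_\theta(u,v)$ for the scene in HSI coordinates. An MSI abundance matrix defines a scene through pixel-constant or bilinear interpolation. Neither interpolation nor cropping increases its rank.

**Assumption 2 (Sensor).** The HSI abundance is
$$
\mathbf H(i,j)=\int\!\!\iint F_\theta(u+z_1,v+z_2)\,k(u-i)\,k(v-j)\,du\,dv\,d\mu(z). \tag{2}
$$
The optical blur $\mu$ is any probability measure on $\mathbb R^2$. The detector aperture $k$ is a probability density with $\sum_{h\in\mathbb Z}k(t+h)\le\kappa$ for all $t$.

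Necessarily $\kappa\ge1$, and square detectors that tile the plane have $\kappa=1$. Gaussian sensors are covered, and the optical blur need not be separable.

**Definition 1 (Capacity).** A scene is *$\epsilon$-admissible* if
$$
\min_{\operatorname{rank}F_0\le L_M}\|F-F_0\|_2\le\epsilon n
\quad\text{and}\quad
\min_{\operatorname{rank}\mathbf X\le L_H}\|\mathbf H-\mathbf X\|_F\le\epsilon n .
$$
Two scenes are *distinguishable* if their HSI abundances satisfy $\|\mathbf H-\mathbf H'\|_F>8\kappa\epsilon n$. The *capacity* $\mathrm{Cap}(\theta)$ is the logarithm of the largest number of pairwise distinguishable $\epsilon$-admissible scenes.

Thus $\epsilon$ is a root-mean-square tolerance. A guarantee that assumes (1), exactly or up to this tolerance, covers at most $e^{\mathrm{Cap}(\theta)}$ distinguishable scenes per material.

## III. Capacity under Approximate Low Rank

### A. An Upper Bound at Every Angle

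**Theorem 1 (Capacity Bound).** *Suppose that Assumptions 1–2 hold, with $n\ge2$, $|\theta|\le\pi/4$, $L_H,L_M\ge1$ and $0<\epsilon\le1$. There is a set $\mathcal C$ of $n\times n$ matrices with*
$$
\log|\mathcal C|\le C_0\min\left\{\frac{\kappa^4(L_HL_M)^2\log^2 n}{\epsilon^4|\theta|},\ L_Hn\log\frac2\epsilon\right\} \tag{3}
$$
*such that every $\epsilon$-admissible scene satisfies $\|\mathbf H-\mathbf C\|_F\le4\kappa\epsilon n$ for some $\mathbf C\in\mathcal C$. The constant $C_0$ is absolute, and $\mathcal C$ depends on the sensor only through $\kappa$. In particular, $\mathrm{Cap}(\theta)\le\log|\mathcal C|$.*

The proof is in Appendix A. It shows that rotation forces the Gram matrices of the HSI abundance to be dominated by mixtures of time-frequency shifts with small total weight. A few randomly chosen shifts approximate such a mixture in spectral norm. They locate the leading singular subspaces, and each takes only $O(\log n)$ bits to describe.

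Two ingredients are borrowed. The factorization (7) is the beam-splitter rule for quantum characteristic functions, which goes back to Cushen and Hudson [13]. The sampling step is Maurey's empirical method [14]. Alon and Pham [15] use a scalar version of this step to cover sumsets, with a bound of similar form.

### B. Tightness

**Theorem 2 (Achievable Capacity).** *Fix a sensor satisfying Assumption 2 and a tolerance $0<\epsilon\le1/(50\kappa)$. There are $c>0$ and $n_0$, depending only on these, such that*
$$
\mathrm{Cap}(\theta)\ge c\,L_H\min\{n,\ L_M/|\theta|\}
$$
*whenever $n\ge n_0$, $|\theta|\le\pi/4$ and $1\le L_H\le\min\{L_M,n\}$. If also $L_M\ge3$, then $\mathrm{Cap}(\theta)\ge\log\lfloor\sqrt n\rfloor$.*

The construction in Appendix B assigns binary labels to rectangular cells. The cells are just wide enough that the rotation has little effect within each of $L_M$ horizontal bands.

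For a fixed sensor, fixed ranks $L_H\le L_M$ and fixed $\epsilon\le1/(50\kappa)$, the two theorems give
$$
c\min\{n,1/|\theta|\}\ \le\ \mathrm{Cap}(\theta)\ \le\ C\min\{n,\log^2 n/|\theta|\}
$$
for all large $n$, uniformly in $\theta$. The capacity has order $n$ while $|\theta|\le1/n$. At any fixed nonzero angle it is $O(\log^2 n)$. The last assertion of Theorem 2 shows that the logarithms cannot be removed entirely.

### C. Consequences for Recoverability

**Corollary 1 (Rank Lower Bound).** *In the setting of Theorem 1, let $\theta\neq0$. Let the scene be random and almost surely within $L^2$ distance $\epsilon n$ of rank $L_M$. Suppose that, for some $J\ge2$,*
$$
\Pr\{\|\mathbf H-\mathbf C\|_F\le4\kappa\epsilon n\}\le e^{-J}\quad\text{for every fixed matrix }\mathbf C .
$$
*If any estimate $\widehat{\mathbf H}$ of rank at most $L_H$ satisfies $\|\widehat{\mathbf H}-\mathbf H\|_F\le\epsilon n$ with probability at least $1/2$, then*
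$$
L_HL_M\ \ge\ \frac{\epsilon^2\sqrt{J|\theta|}}{\sqrt{2C_0}\,\kappa^2\log n}.
$$

*Proof.* Whenever the estimate succeeds, the scene is $\epsilon$-admissible. A union bound over $\mathcal C$ gives $1/2\le|\mathcal C|e^{-J}$, so $\log|\mathcal C|\ge J/2$. Now apply (3). ∎

The corollary applies to every prior with this spread and to every rank-constrained estimator, including the criterion of [1]. Neither a new prior nor a better algorithm avoids it.

**Remark 1.** The corollary concerns recovery of the HSI abundances, which [1, Theorem 1] asserts and [1, Theorems 2–3] require. Spectral super-resolution of the MSI can succeed without it. If the HSI pixels span the endmember subspace and $\mathbf P^{(M)}$ is injective on that subspace, pixelwise inversion suffices. The semi-real experiments in [1] use 15 MSI bands and at most five materials. Its Pavia and Terrain experiments also use quarter turns, which correspond to $\theta=0$ here. Our bounds do not conflict with those experiments.

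## IV. Degrees of Freedom under Exact Low Rank

Theorems 1–2 leave a gap in the powers of the ranks. For exact ranks and rational slopes, the number of degrees of freedom can be determined within a factor of four.

**Assumption 3 (Rational Slope).** We have $\tan\theta=p/q$ for coprime positive integers $p,q$, and
$$
\mathbf H(i,j)=S(qi-pj,\ pi+qj) \tag{4}
$$
for some $S:\mathbb Z^2\to\mathbb R$ of rank at most $L_M$. We write $m=p^2+q^2$.

Pixel $(i,j)$ has MSI coordinates $(qi-pj,pi+qj)/\sqrt m$. Hence (4) holds whenever the scene has rank at most $L_M$ and the overall point spread function is separable in MSI coordinates. Isotropic Gaussian blur and point sampling are examples. The shift and the resolution ratio are arbitrary.

Let $\mathcal O$ be the set of pixels within distance $n/2$ of $(\frac{n+1}2,\frac{n+1}2)$. Let $\mathcal V\subset\mathbb R^{\mathcal O}$ consist of the restrictions to $\mathcal O$ of all matrices of the form (4) with rank at most $L_H$. This set is semialgebraic, and its dimension counts its degrees of freedom.

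**Theorem 3 (Exact Degrees of Freedom).** *Under Assumption 3, the following hold.*

*(a) For every $n$, $\dim\mathcal V\le4mL_HL_M$.*

*(b) At most $Q^{4mL_HL_M}(n^2+1)^{2mL_M+2L_H}$ members of $\mathcal V$ have all their entries in a given set of $Q$ levels.*

*(c) If $n\ge3m(L_H+L_M)$, then $\dim\mathcal V\ge mL_HL_M$. This remains true if $S$ must take values in $[0,1]$.*

The proof in Appendix C is a leading-term argument of the kind used for Gröbner bases. It scans the pixels outward from the center. A pixel can carry new information only if it lies on one of $2mL_M$ lines of the MSI grid and on one of $2L_H$ lines of the HSI grid. Two such lines meet at most once.

For example, take $\theta=45^\circ$, $n=100$ and $L_H=L_M=5$. The disc then carries at most 200 degrees of freedom. Rank-five matrices on the $70\times70$ block inside it already have 675.

**Corollary 2 (Failure of Genericity).** *Let $p,q,m$ be as in Assumption 3. Suppose that $1\le L_H\le n/2$ and $4mL_M<\lfloor n/2\rfloor$. Then the pairs $\mathbf A,\mathbf B\in\mathbb R^{n\times L_H}$ for which $\mathbf A\mathbf B^\top$ has the form (4) constitute a Lebesgue-null set.*

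*Proof.* The disc contains an $L_H\times\lfloor n/2\rfloor$ block of pixels. By Theorem 3(a), the values that can occur on this block form a semialgebraic set of less than full dimension. Some nonzero polynomial therefore vanishes on them. Every array on the block is attained by some $(\mathbf A,\mathbf B)$, so this polynomial is also nonzero as a function of $(\mathbf A,\mathbf B)$. Its zero set is null. ∎

In this setting, the HSI factors of a common scene cannot have the absolutely continuous distribution assumed in [1, Theorem 1], even marginally.

## V. Conclusion

We quantified the cost of requiring low-rank abundances on two rotated grids. At fixed ranks $L_H\le L_M$ and a fixed small tolerance, the capacity under our sensor model has order $\min\{n,1/|\theta|\}$, up to a factor $\log^2n$. For exact ranks, rational slopes and MSI-separable blur, the number of degrees of freedom on the inscribed disc is bounded independently of the image size.

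Two limitations remain. First, the approximate bounds differ by a factor $L_HL_M\log^2n$, and the constant in Theorem 1 is large, so that theorem is informative only for very large images. Second, Theorem 3 does not cover irrational slopes or the corners of the window. Guarantees for richer rotated scenes would have to let the ranks grow or change the model, for instance by imposing low rank only in a frame attached to the scene.

# Supplementary Materials

## Appendix A. Proof of Theorem 1

### A. Preliminaries

**Fact 1** ([16, Theorem 1.3], applied to both signs). Let $\mathbf Z_1,\dots,\mathbf Z_N$ be independent, centered, symmetric $n\times n$ random matrices with $\|\mathbf Z_s\|\le2$. Then
$$
\Pr\Big\{\Big\|\tfrac1N\textstyle\sum_s\mathbf Z_s\Big\|\ge\tau\Big\}\le2n\,e^{-N\tau^2/32}.
$$

**Fact 2.** The Euclidean unit ball in dimension $d$ has a $\delta$-net of size at most $(1+2/\delta)^d$. For $\delta\le1$, the $n\times n$ matrices of rank at most $L$ and unit Frobenius norm have a $\delta$-net in that norm of size at most $(9/\delta)^{(2n+1)L}$ [17, Lemma 3.1].

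Define $P:L^2(\mathbb R)\to\mathbb R^n$ by $(Pf)_i=\int f(u)k(u-i)\,du$. Jensen's inequality gives
$$
\sum_i(Pf)_i^2\le\int f(u)^2\sum_ik(u-i)\,du\le\kappa\|f\|_2^2 .
$$
For any input $E\in L^2(\mathbb R^2)$, the output of (2) is $PTP^*$. Here $T$ is the integral operator with kernel $\int E_\theta(\cdot+z)\,d\mu(z)$, whose Hilbert–Schmidt norm is at most $\|E\|_2$. Hence
$$
\|PTP^*\|_F\le\kappa\|E\|_2. \tag{5}
$$

Let $\mathcal G(\Gamma)$ be the set of real symmetric $n\times n$ matrices whose entries can be written as
$$
\mathbf G(i,i+h)=\int_{\mathbb R}g_h(\omega)e^{2\pi\jmath\omega i}d\omega,\qquad\sum_{|h|<n}\int|g_h(\omega)|\,d\omega\le\Gamma .
$$

**Lemma 1.** *Let $0<|\theta|\le\pi/4$ and $\Gamma=3L_M/\sqrt{|\theta|}$. Let $F_0$ be the singular value expansion of a scene $F$, truncated to at most $L_M$ nonzero terms. Let $\mathbf H_0$ be its output under (2), and put $\bar{\mathbf H}=\mathbf H_0/(2\kappa n)$. Then there are $\mathbf G_1,\mathbf G_2\in\mathcal G(\Gamma)$, each of trace at most one, with*
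$$
\bar{\mathbf H}\bar{\mathbf H}^\top\preceq\mathbf G_1,\qquad\bar{\mathbf H}^\top\bar{\mathbf H}\preceq\mathbf G_2 .
$$

*Proof.* *Step 1):* Write $\mathbf H_0=PTP^*$, and let $\Phi(u,v)$ be the kernel of $T$. Set
$$
\mathbf G_1=PTT^*P^*/(4\kappa n^2).
$$
Since $P^*P\preceq\kappa I$, we have $\bar{\mathbf H}\bar{\mathbf H}^\top\preceq\mathbf G_1$. Since $\|\Phi\|_2\le\|F_0\|_2\le\|F\|_2\le2n$, we also have $\operatorname{tr}\mathbf G_1\le1$.

*Step 2):* Put $\rho_t(u)=\int\Phi(u,v)\Phi(u+t,v)\,dv$, which is integrable in $u$. We claim that
$$
\iint|\widehat{\rho_t}(\omega)|\,d\omega\,dt\le12L_Mn^2/\sqrt{|\theta|}. \tag{6}
$$
The kernel $\Phi$ is a $\mu$-average of translates of $F_0$, and $\rho_t$ is bilinear in its two copies of $\Phi$. By the triangle inequality, it suffices to prove (6) with these copies replaced by two arbitrary translates of $F_0$.

Write $F_0=\sum_la_l(x)b_l(y)$ with orthonormal $a_l$ and $b_l(y)=\int F(x,y)a_l(x)\,dx$. The $a_l$ are supported on one interval of length $2n$, and so are the $b_l$. Bessel's inequality gives
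$$
\sum_lb_l(y)^2\le\int F(x,y)^2dx\le2n .
$$
Translation preserves these properties. Denote the factors of the two translates by $a_l,b_l$ and $a'_l,b'_l$, and set
$$
A_t^{ll'}(x)=a_l(x)a'_{l'}(x+\alpha t),\qquad B_t^{ll'}(y)=b_l(y)b'_{l'}(y+\beta t).
$$
Increasing $u$ by $t$ moves $(x,y)$ by $(\alpha t,\beta t)$, and $u=\alpha x+\beta y$. A change of variables therefore gives
$$
\widehat{\rho_t}(\omega)=\sum_{l,l'}\widehat{A_t^{ll'}}(\alpha\omega)\,\widehat{B_t^{ll'}}(\beta\omega). \tag{7}
$$
By Plancherel's theorem,
$$
\sum_{l,l'}\iint|\widehat{A_t^{ll'}}(\alpha\omega)|^2d\omega\,dt
=\frac1\alpha\sum_{l,l'}\iint a_l(x)^2a'_{l'}(x+\alpha t)^2dx\,dt\le\frac{L_M^2}{\alpha^2}.
$$
Likewise, for each $t$,
$$
\sum_{l,l'}\int|\widehat{B_t^{ll'}}(\beta\omega)|^2d\omega
=\frac1{|\beta|}\int\sum_lb_l(y)^2\sum_{l'}b'_{l'}(y+\beta t)^2dy\le\frac{8n^3}{|\beta|}.
$$
All the $A_t^{ll'}$ vanish unless $t$ lies in one interval of length $4n/\alpha$. Restricting $t$ to that interval and applying Cauchy–Schwarz to (7) yields
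$$
\iint|\widehat{\rho_t}(\omega)|\,d\omega\,dt\le\frac{L_M}{\alpha}\left(\frac{32n^4}{\alpha|\beta|}\right)^{1/2}.
$$
Since $\alpha\ge2^{-1/2}$ and $|\beta|\ge0.9|\theta|$, this proves (6).

*Step 3):* By definition,
$$
4\kappa n^2\,\mathbf G_1(i,i+h)=\iint\rho_t(u+i)\,k(u)\,k(u+t-h)\,du\,dt .
$$
By (6), Fourier inversion applies to $\rho_t$ for almost every $t$. It gives the required representation with
$$
g_h(\omega)=\frac1{4\kappa n^2}\iint\widehat{\rho_t}(\omega)e^{2\pi\jmath\omega u}k(u)k(u+t-h)\,du\,dt .
$$
Using $\sum_hk(u+t-h)\le\kappa$, $\int k=1$ and (6), we obtain $\sum_h\int|g_h|\le\Gamma$. The same estimate justifies the changes in the order of integration.

*Step 4):* Set $\mathbf G_2=PT^*TP^*/(4\kappa n^2)$. Increasing $v$ by $t$ moves $(x,y)$ by $(-\beta t,\alpha t)$, and $v=-\beta x+\alpha y$. Steps 1–3 thus apply with $x$ and $y$ exchanged and $\beta$ replaced by $-\beta$, now taking the $b_l$ orthonormal. ∎

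**Lemma 2.** *Let $\Gamma\ge1$ and $0<\eta\le1$. There is a set $\mathcal N$ of real symmetric matrices that approximates every member of $\mathcal G(\Gamma)$ within $\eta$ in spectral norm, with*
$$
\log|\mathcal N|=O\big((\Gamma/\eta)^2\log^2(n\Gamma/\eta)\big).
$$

*Proof.* For $-n<h\le n$, consider the matrix with entries $\cos(2\pi(\omega i+\varphi))$ at the positions $(i,i+h)$ and zeros elsewhere. Let $\mathbf V(h,\omega,\varphi)$ be its symmetric part. Then $\|\mathbf V\|\le1$, and $\mathbf V=\mathbf 0$ when $h=n$.

Given $\mathbf G\in\mathcal G(\Gamma)$, draw $(h,\omega)$ with density $|g_h(\omega)|/\Gamma$, and let $2\pi\varphi$ be the argument of $g_h(\omega)$. Assign any remaining probability to $h=n$. Since $\mathbf G$ is real and symmetric, $\mathbf G=\Gamma\,\mathbb E\mathbf V$.

Take $N=\lceil128(\Gamma/\eta)^2\log(4n)\rceil$ independent samples. By Fact 1, some outcome satisfies
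$$
\Big\|\mathbf G-\frac\Gamma N\sum_{s=1}^N\mathbf V_s\Big\|\le\eta/2 .
$$
The matrix $\mathbf V$ depends on $\omega$ and $\varphi$ only modulo one. Round both to the nearest multiple of $1/M$, where $M=\lceil2\pi(n+1)\Gamma/\eta\rceil$. Each $\mathbf V_s$ changes by at most $\pi(n+1)/M\le\eta/(2\Gamma)$ in spectral norm. There are at most $(2nM^2)^N$ rounded sums, and we take them as $\mathcal N$. ∎

### B. Proof of the Theorem

*Step 1): The second bound in (3).* The entries of $\mathbf H$ lie in $[0,1]$, so its best rank-$L_H$ approximation has Frobenius norm at most $n$. Round this norm to a multiple of $\epsilon n$ in $[0,n]$, and apply Fact 2 with $\delta=\epsilon$. This gives a set of log-size $O(L_Hn\log(2/\epsilon))$ that approximates every admissible $\mathbf H$ within $3\epsilon n$.

Put
$$
Z=\frac{\kappa^4(L_HL_M)^2}{\epsilon^4|\theta|}.
$$
If $Z>n^2$, then $L_Hn\log(2/\epsilon)\le2n\sqrt Z\le2Z$, and this set already satisfies (3). It remains to construct a set of log-size $O(Z\log^2n)$ when $Z\le n^2$. We then use the smaller of the two sets.

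*Step 2): A net in spectral norm.* Take $\Gamma$ from Lemma 1 and $\eta=\epsilon^2/(512\kappa^2L_H)$. Then $\Gamma/\eta=1536\sqrt Z\le1536n$, so the set in Lemma 2 has $\log|\mathcal N|=O(Z\log^2n)$.

Given a scene, take $\bar{\mathbf H},\mathbf G_1,\mathbf G_2$ from Lemma 1. For $s=1,2$, choose $\widetilde{\mathbf G}_s\in\mathcal N$ within $\eta$ of $\mathbf G_s$. Let $\mathbf\Pi_s$ project onto the eigenvectors of $\widetilde{\mathbf G}_s$ with eigenvalues above $2\eta$.

By Weyl's inequality, $\mathbf G_s$ has at least $\operatorname{rank}\mathbf\Pi_s$ eigenvalues above $\eta$. It is positive semidefinite with trace at most one, so $\operatorname{rank}\mathbf\Pi_s\le1/\eta$. Moreover,
$$
(\mathbf I-\mathbf\Pi_s)\mathbf G_s(\mathbf I-\mathbf\Pi_s)\preceq3\eta\mathbf I .
$$
By Lemma 1, both $\|(\mathbf I-\mathbf\Pi_1)\bar{\mathbf H}\|$ and $\|\bar{\mathbf H}(\mathbf I-\mathbf\Pi_2)\|$ are then at most $\sqrt{3\eta}$. Thus
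$$
\|\bar{\mathbf H}-\mathbf\Pi_1\bar{\mathbf H}\mathbf\Pi_2\|\le2\sqrt{3\eta}.
$$

The matrix $\mathbf\Pi_1\bar{\mathbf H}\mathbf\Pi_2$ lies in the Frobenius unit ball of a space of dimension at most $\eta^{-2}$. This space is determined by $(\widetilde{\mathbf G}_1,\widetilde{\mathbf G}_2)$. For each pair in $\mathcal N^2$ whose projectors have rank at most $1/\eta$, fix a $\sqrt\eta/2$-net of that ball using Fact 2. Let $\mathcal W$ be the union of these nets, multiplied by $2\kappa n$. Then
$$
\log|\mathcal W|\le2\log|\mathcal N|+\eta^{-2}\log(5/\sqrt\eta)=O(Z\log^2n).
$$
Since $2\sqrt3+\frac12<4$, some $\mathbf W\in\mathcal W$ satisfies
$$
\|\mathbf H_0-\mathbf W\|\le8\kappa n\sqrt\eta=\frac{\epsilon n}{2\sqrt{2L_H}}. \tag{8}
$$

*Step 3): From spectral to Frobenius norm.* Let $\mathcal C$ contain one best rank-$L_H$ approximation of each member of $\mathcal W$.

Suppose that the scene is $\epsilon$-admissible. Then $\|F-F_0\|_2\le\epsilon n$, so (5) gives $\|\mathbf H-\mathbf H_0\|_F\le\kappa\epsilon n$. Hence some $\mathbf X$ of rank at most $L_H$ satisfies
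$$
e:=\|\mathbf H_0-\mathbf X\|_F\le(\kappa+1)\epsilon n .
$$
Let $\mathbf C\in\mathcal C$ correspond to the matrix $\mathbf W$ in (8), and put $d=\|\mathbf H_0-\mathbf C\|_F$. Expanding $\|\mathbf W-\mathbf C\|_F^2\le\|\mathbf W-\mathbf X\|_F^2$ and using $\operatorname{rank}(\mathbf C-\mathbf X)\le2L_H$ gives
$$
d^2-e^2\le2\langle\mathbf W-\mathbf H_0,\mathbf C-\mathbf X\rangle
\le2\sqrt{2L_H}\,\|\mathbf W-\mathbf H_0\|\,\|\mathbf C-\mathbf X\|_F\le\epsilon n(d+e).
$$
Therefore $d\le e+\epsilon n$, and
$$
\|\mathbf H-\mathbf C\|_F\le(2\kappa+2)\epsilon n\le4\kappa\epsilon n .
$$
Two distinguishable scenes cannot share such a matrix $\mathbf C$, so $\mathrm{Cap}(\theta)\le\log|\mathcal C|$. ∎

## Appendix B. Proof of Theorem 2

Equation (2) averages the scene over a random displacement from $(i,j)$, whose law depends only on the sensor. Choose $\varrho\ge1$ so that this displacement has length above $\varrho$ with probability at most $\epsilon/2$. For $n\ge4\varrho$, the disc of radius $\varrho$ about every pixel lies in $\Omega$.

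*Step 1): The scenes.* Set
$$
\tau=\frac{\epsilon^2}{100\varrho},\qquad M_1=\big\lceil\tau\min\{n,L_M/|\theta|\}\big\rceil,\qquad M_2=\lceil\tau L_H\rceil .
$$
Then $M_1\le n$ and $M_2\le L_H\le n$. Cut the plane into $M_1M_2$ half-open cells along the lines $u=sn/M_1$ for $0<s<M_1$, and $v=sn/M_2$ for $0<s<M_2$. Each assignment of labels in $\{0,1\}$ to the cells defines a scene $F$ on $\Omega$.

*Step 2): Approximate rank on the MSI grid.* Divide $\Omega$ into $L_M$ horizontal bands of height $2n/L_M$. In band $l$, set $F_0(x,y)=F(x,y_l)$, where $y_l$ is the middle height of the band. Then $F_0$ has rank at most $L_M$.

Moving vertically within a band changes $u$ by at most $2n|\theta|/L_M$ and $v$ by at most $2n/L_M$. So $F$ and $F_0$ differ only within these respective distances of the cutting lines. The part of $\Omega$ within distance $d$ of a line has area at most $6nd$. It follows that
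$$
\|F-F_0\|_2^2\le\frac{12n^2}{L_M}\big((M_1-1)|\theta|+M_2-1\big)\le24\tau n^2\le\epsilon^2n^2,
$$
where we used $L_H\le L_M$.

*Step 3): Approximate rank on the HSI grid.* Let $\mathbf X(i,j)$ be the label of the cell containing $(i,j)$. Then $\operatorname{rank}\mathbf X\le M_2\le L_H$.

At pixels farther than $\varrho$ from every cutting line, $|\mathbf H(i,j)-\mathbf X(i,j)|\le\epsilon/2$. The remaining pixels form a fraction at most
$$
(M_1+M_2-2)(2\varrho+1)/n\le6\varrho\tau=0.06\,\epsilon^2
$$
of the window, and the error at each is at most one. Hence $\|\mathbf H-\mathbf X\|_F\le\epsilon n$. All these scenes are therefore $\epsilon$-admissible.

*Step 4): Separation.* Put $M=M_1M_2$. By the scalar Hoeffding inequality, a Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ labelings. Greedy selection gives at least $e^{M/8}$ labelings that differ pairwise in at least $M/4$ cells.

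Each cell contains at least $\lfloor n/M_1\rfloor\lfloor n/M_2\rfloor\ge n^2/(4M)$ pixels. Two selected labelings thus satisfy $\|\mathbf X-\mathbf X'\|_F\ge n/4$, and so
$$
\|\mathbf H-\mathbf H'\|_F\ge(1/4-2\epsilon)n>8\kappa\epsilon n .
$$
We conclude that
$$
\mathrm{Cap}(\theta)\ge\frac M8\ge\frac{\tau^2}8L_H\min\{n,L_M/|\theta|\}.
$$

*Step 5): The logarithmic bound.* For integers $1\le\ell\le\sqrt n$, take $F=\frac12+\frac12\cos(2\pi\ell u/n)$ on $\Omega$. Since $u=\alpha x+\beta y$, this scene has rank at most three.

The sample matrix $\mathbf X(i,j)=F_\theta(i,j)$ has rank one. Its entries differ from those of $\mathbf H$ by at most $\epsilon/2+\pi\varrho/\sqrt n$, which is at most $\epsilon$ for large $n$. By orthogonality, distinct values of $\ell$ give $\|\mathbf X-\mathbf X'\|_F=n/2$. These $\lfloor\sqrt n\rfloor$ scenes are therefore admissible and pairwise distinguishable. ∎

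## Appendix C. Proof of Theorem 3

Identify $(i,j)\in\mathbb Z^2$ with $(x,y)=(qi-pj,pi+qj)$, and let $\Lambda$ be the lattice of these points. The identification multiplies all distances by $\sqrt m$. It sends $(q,-p)$ to $(m,0)$ and $(p,q)$ to $(0,m)$, so $m\mathbb Z^2\subset\Lambda$.

*Step 1): Ordering.* Move the center of the disc slightly to a point whose four coordinates $i_0,j_0,x_0,y_0$ are irrational. For a small enough move, every point of $\mathcal O$ remains strictly nearer to the center than every lattice point outside $\mathcal O$.

Order the integers $x$ by $|x-x_0|$. Order $y$, $i$ and $j$ in the same way. None of these orders has ties.

*Step 2): Pivots.* Choose factorizations
$$
S(x,y)=\mathbf a(x)^\top\mathbf b(y),\qquad\mathbf H(i,j)=\mathbf c(i)^\top\mathbf d(j),
$$
with vectors of length $L_M$ and $L_H$, respectively.

Call $x$ a *pivot* if $\mathbf a(x)$ is outside the span of the vectors $\mathbf a(x')$ with $x'$ earlier than $x$ and $x'\equiv x\pmod m$. Each residue class contains at most $L_M$ pivots. Define pivots $y$ in the same way. Define pivots $i,j\in[n]$ from $\mathbf c$ and $\mathbf d$, without the congruence condition.

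The *type* of the factorizations is the list of pivots that occur as coordinates of points of $\mathcal O$. It has at most $mL_M$ values of each of $x,y$ and at most $L_H$ values of each of $i,j$. Since $|\mathcal O|\le n^2$, there are at most $(n^2+1)^{2mL_M+2L_H}$ types.

Call a pixel of $\mathcal O$ a *key* if one of its coordinates $x,y$ is a pivot and one of its coordinates $i,j$ is a pivot. Because $p,q\ne0$, either of $x,y$ together with either of $i,j$ determines the pixel. Each type thus has at most $(2mL_M)(2L_H)$ keys.

*Step 3): The keys determine the disc.* Let $(S,\mathbf H)$ and $(S',\mathbf H')$ have factorizations of the same type, and suppose that they agree at its keys. Assume that they differ somewhere on $\mathcal O$. Choose a pixel $z\in\mathcal O$ at which they differ and which is nearest to the center. They then agree at every strictly nearer lattice point.

Suppose that neither coordinate $x,y$ of $z$ is a pivot. Since $x$ is not a pivot for $S$, there are weights $\phi$ with $\phi(x)=1$ and
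$$
\sum_{x'}\phi(x')S(x',\cdot)=0,
$$
supported on $x$ and the earlier integers congruent to it. Since $y$ is not a pivot for $S'$, there are analogous weights $\psi$ with $\psi(y)=1$ and $\sum_{y'}\psi(y')S'(\cdot,y')=0$. Hence
$$
\sum_{x',y'}\phi(x')\psi(y')\,(S-S')(x',y')=0 .
$$
Every point with a nonzero weight lies in $z+m\mathbb Z^2\subset\Lambda$. Every such point other than $z$ is strictly nearer to the center. The sum therefore equals $(S-S')(z)\ne0$, a contradiction. So one of $x,y$ is a pivot.

The same argument, applied to $\mathbf H$ and $\mathbf H'$ in the coordinates $i,j$, shows that one of $i,j$ is a pivot. Thus $z$ is a key, which contradicts agreement at the keys.

*Step 4): Parts (a) and (b).* The members of $\mathcal V$ that admit factorizations of a given type form a semialgebraic set. Indeed, they are the image under a polynomial map of a set defined by equations and rank conditions on finitely many factor entries.

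By Step 3, projection onto the keys is injective on this set. An injective semialgebraic map preserves dimension [18, Theorem 2.8.8], so the set has dimension at most $4mL_HL_M$. Taking the finite union over types proves (a). Counting the types and the possible values at the keys proves (b).

*Step 5): Part (c).* Translate the origin to a pixel within distance one of the center of the disc. This only translates $S$. Consider the distinct pixels
$$
(i,j)=(pr,\ qr-l),\qquad r\in[L_H],\quad l\in[mL_M].
$$
They satisfy $|i|+|j|\le m(L_H+L_M)$, so they lie in $\mathcal O$. Their $x$-coordinates are $x=pl$. Let $f:\Lambda\to[0,1]$ take arbitrary values at these $mL_HL_M$ pixels and vanish elsewhere. As a matrix in $(i,j)$, it has at most $L_H$ nonzero rows.

It remains to extend $f$ to $\mathbb Z^2$ with rank at most $L_M$. For $t\in[L_M]$, let
$$
X_t=\{pl:(t-1)m<l\le tm\}.
$$
Since $\gcd(p,m)=1$, the members of $X_t$ are distinct modulo $m$. Points of $\Lambda$ satisfy $qx+py\equiv0\pmod m$, and $\gcd(q,m)=1$. For each $y$, at most one $x\in X_t$ therefore has $(x,y)\in\Lambda$. Set $b_t(y)=f(x,y)$ for that $x$, and $b_t(y)=0$ if there is none. Then
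$$
S(x,y)=\sum_{t=1}^{L_M}\mathbf 1_{X_t}(x)\,b_t(y)
$$
has rank at most $L_M$, takes values in $[0,1]$, and equals $f$ on $\Lambda$. Hence $\mathcal V$ contains a cube of dimension $mL_HL_M$. ∎
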